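# A Square-Root Law for the Curvature of Deep Compositions

Claude

*Autonomous unpublished manuscript*

## Abstract

Second-order robustness certificates require a bound on the curvature of a network, the Lipschitz constant of its Jacobian. Compositional bounds add up the curvatures of the layers, so for $K$ layers that are 1-Lipschitz they are of order $K$. We prove that the true worst-case order for smooth layers is $\sqrt K$, in every norm and at every width. More generally, the $j$-th derivative of the composition is $O(K^{(j-1)/2})$, whereas the chain rule gives $K^{j-1}$. These rates are sharp, and we also find the exponent for layers of lower regularity. Next, for every activation with a Lipschitz derivative, we determine the worst-case curvature of norm-constrained networks up to an absolute constant. It is of order $K$ for ELU, of order $\sqrt K$ for tanh, and bounded independently of depth for softplus. The bounds for networks come from an explicit certificate that requires only a one-dimensional convex minimization.

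## 1. Introduction

A small change to the input of a neural network can change its prediction (Szegedy et al., 2014). A first way to rule this out is to bound the Lipschitz constant $L_f$ of the network $f$. For differentiable networks one can also use the curvature constant, the smallest $L_{Df}$ with

$$\|Df(x)-Df(y)\|\le L_{Df}\|x-y\|\qquad\forall x,y .$$

Entesari, Sharifi and Fazlyab (2024) showed that a bound on $L_{Df}$ gives closed-form certificates both for robustness and for the existence of an attack. They compute such a bound layer by layer, using a rule of the form

$$L_{D(f\circ g)}\le L_f\,L_{Dg}+L_{Df}\,L_g^2. \tag{1}$$

If $F=h_K\circ\dots\circ h_1$ and each layer is 1-Lipschitz, this becomes the *sum rule*

$$L_{DF}\le\sum_{k=1}^K L_{Dh_k}. \tag{2}$$

They use (2) to train curvature-controlled networks, and they name tighter bounds for deeper networks as the next goal. This raises a basic question: does curvature really accumulate in proportion to depth?

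**Our Contributions:** We show that for smooth layers it does not, and we find the correct rate.

- We prove a composition rule in which the layers contribute through a sum of squares (Theorem 3.1). It holds for arbitrary 1-Lipschitz maps with four bounded derivatives, between arbitrary normed spaces, with an absolute constant. It gives curvature $O(\sqrt K)$, and it halves the chain-rule exponent for higher derivatives as well.

- We determine how much smoothness is needed. If the second derivatives of the layers are $\alpha$-Hölder, the rate is $K^{1/(1+\alpha)}$ in $\ell_p$ for $1<p<\infty$, and within a factor $\log K$ of this in every norm (Theorem 3.2). All of these exponents are attained (Proposition 3.3).

- For feedforward and residual networks we give a computable certificate with small constants (Theorem 3.5). It yields the worst-case curvature for every activation, depth and $\ell_p$ norm, up to an absolute factor (Theorem 3.6).

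- For softplus networks, the sum over layers in (2) can be replaced by a maximum (Corollary 3.8). This includes the 1-Lipschitz residual blocks used in certified training.

To our knowledge, these are the first general curvature bounds for compositions of 1-Lipschitz layers that grow sublinearly with depth.

### 1.1 Related Work

**Curvature Bounds:** Singla and Feizi (2020) bound the Hessian of scalar networks and use it for certification. Srinivas et al. (2022) bound a normalized curvature by a sum over layers and train softplus networks against it. The closest work to ours is Entesari et al. (2024), whose rule (1) covers vector-valued compositions. Entesari and Fazlyab (2026) develop a compositional bound for the Lipschitz constant of the Hessian, and Bagrow (2026) studies compositional curvature penalties for Kolmogorov–Arnold networks. These works start from the chain rule and estimate its terms. Our gain comes from the fact that those terms cannot all be large together.

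**Lipschitz Networks:** LipSDP (Fazlyab et al., 2019) certifies Lipschitz constants through quadratic constraints, and LipLT (Fazlyab et al., 2023) does so through a loop transformation. Meunier et al. (2022) and Araujo et al. (2023) construct 1-Lipschitz residual blocks. The telescoping argument behind Theorem 3.5 is a dissipation inequality in the sense of Willems (1972). We use the slack in that inequality to pay for curvature.

**Classical Analysis:** The scale $K^{-1/2}$ is familiar from iterating a scalar map such as the sine near a neutral fixed point (de Bruijn, 1958). It also appears in random tanh networks at criticality (Hayou et al., 2019). In one variable, higher derivatives of compositions are traditionally controlled by Schwarzian derivatives; see Kozlovski and Sands (2008). The observation that a slope near its maximum must change slowly is the inequality of Glaeser (1963). Using Taylor polynomials in place of a holomorphic extension is standard (Dyn'kin, 1993). We know of no earlier bound of square-root order for arbitrary compositions in several variables.

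### 1.2 Preliminaries and Notation

All normed spaces are real and finite-dimensional. No constant depends on their dimensions. Throughout,

$$h_k:\mathcal X_{k-1}\to\mathcal X_k\quad(k=1,\dots,K),\qquad F=h_K\circ\dots\circ h_1 .$$

We write $\|D^jh\|$ for the supremum over $x$ of the operator norm of the $j$-linear map $D^jh(x)$, and $D^jh(x)[v^j]$ for its value on $j$ copies of $v$. For $j\ge2$ let

$$\kappa_j(h)=\|D^jh\|^{1/(j-1)} .$$

Thus $\kappa_2(h)=L_{Dh}$ for $C^2$ maps. Every $\kappa_j$ has the units of curvature: replacing $h(x)$ by $h(ax)/a$ multiplies it by $a>0$.

The Hölder conjugate of $p\in[1,\infty]$ is $p^*$. The $i$-th row of $W$ is $W_{i,:}$, and $\|W\|_{p\to\infty}=\max_i\|W_{i,:}\|_{p^*}$. Proofs are in Appendix A.

**Lemma 1.1.** If $h$ is 1-Lipschitz and $C^r$, then $\kappa_j(h)\le5\kappa_r(h)$ for $2\le j\le r$.

## 2. The Role of Depth in Curvature-based Robustness

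Let $F$ produce the logits of a classifier, with $\ell_p$ norms on its input and output. Suppose $x$ is classified as $y$, fix a class $i\ne y$, and let $f_{iy}=F_i-F_y$. Put

$$m=-f_{iy}(x)>0,\qquad g=\|\nabla f_{iy}(x)\|_{p^*},\qquad L=2^{1/p^*}L_{DF}.$$

The gradient of $f_{iy}$ is $L$-Lipschitz from $\ell_p$ to $\ell_{p^*}$. Let $\varepsilon^*$ be the distance from $x$ to the set where $f_{iy}>0$. The robustness and attack certificates of Entesari et al. (2024, Section 2) can be written together as

$$\frac{2}{1+\sqrt{1+2\tau}}\;\le\;\frac{\varepsilon^*}{m/g}\;\le\;\frac{2}{1+\sqrt{1-2\tau}},\qquad\tau=\frac{Lm}{g^2}<\frac12. \tag{3}$$

So one gradient evaluation determines $\varepsilon^*$ up to a relative error $O(\tau)$, provided the margin is below $g^2/(2L)$. With (2), this range of margins shrinks like $1/K$ for a given gradient norm. The next section shows that much of this loss comes from the bound and not from the network.

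## 3. Sharp Estimation of Curvature Bounds

### 3.1 Bounds for Composed Functions

Our main result needs no structure in the layers and no assumption on the norms.

**Theorem 3.1 (Square-root law).** Let $r\ge4$, and let $h_1,\dots,h_K$ be 1-Lipschitz $C^r$ maps between normed spaces. For $2\le j\le r$,

$$\kappa_j(F)\le100\,j\,\Big(\sum_{k=1}^K\kappa_r(h_k)^2\Big)^{1/2}. \tag{4}$$

In particular, if $\kappa_r(h_k)\le1$ for all $k$, then $L_{DF}\le200\sqrt K$ and $\|D^jF\|\le(100j)^{j-1}K^{(j-1)/2}$.

The case $j=r$ is allowed, so the rule loses no derivatives. By comparison, applying the triangle inequality to the chain rule gives $\|D^jF\|=O(K^{j-1})$.

The idea is easiest to see for analytic layers. On a complex input $x+\mathrm iy$,

$$\operatorname{Im}h(x+\mathrm iy)=Dh(x)y+O(\|y\|^3).$$

There is no quadratic term, and $Dh(x)$ is a contraction at *every* real point $x$. Hence one layer lowers $\|y\|^{-2}$ by at most a constant. An imaginary part of size $cK^{-1/2}$ therefore keeps that order of size through all $K$ layers, and Cauchy estimates give (4).

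Layers with finitely many derivatives need not have a complex extension. The proof instead passes an analytic disc through Taylor polynomials of the layers. In a general norm, the imaginary part of a disc does not bound its real part. Shrinking the disc slightly at each layer limits this loss to a logarithm, which the fourth derivative absorbs.

With fewer derivatives, the geometry of the norm enters our bound.

**Theorem 3.2 (Lower regularity).** Let the $h_k$ be 1-Lipschitz. Set $\beta=1$ if all the spaces are Euclidean, and $\beta=\log(4K)$ for arbitrary norms. If all the spaces are $\ell_p$ spaces with $1<p<\infty$, then $\beta$ may be taken to depend only on $p$. There is an absolute constant $C$ for which the following hold.

(a) If $0<\alpha\le1$, each $h_k$ is $C^2$, and $\|D^2h_k(x)-D^2h_k(x')\|\le M_k\|x-x'\|^\alpha$ for all $x,x'$, then
$$L_{DF}\le C\beta\Big(\sum_kM_k\Big)^{1/(1+\alpha)}.$$

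(b) If each $h_k$ is $C^3$, then $\|D^3F\|\le C\beta^2\sum_k\|D^3h_k\|$.

In Euclidean space, then, the third derivative is subadditive under composition up to one absolute constant, and the curvature is at most a constant times the square root of that sum. The next proposition shows that the form of these bounds is right for every profile of layer sizes.

**Proposition 3.3 (Sharpness).** For $1\le\sigma\le2$ let $\phi_\sigma(z)=\int_0^z(1+|t|^\sigma)^{-1}dt$. For any $a_1,\dots,a_K>0$ there are shifts $z_k$ such that the 1-Lipschitz scalar layers

$$h_k(x)=\frac{\phi_\sigma(z_k+a_kx)-\phi_\sigma(z_k)}{a_k}$$

satisfy $L_{DF}\ge e^{-2}\big(\sum_ka_k^\sigma\big)^{1/\sigma}$.

There are three cases.

- For $\sigma=2$ we have $\phi_2=\arctan$ and $\kappa_r(h_k)=a_k\kappa_r(\arctan)$. By Lemma 1.1, (4) is sharp for every $j$, up to a constant depending on $r$. Theorem 3.2(b) is sharp in the same way, apart from the factor $\beta^2$.
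- For $\sigma=1+\alpha$, the $\alpha$-Hölder constant of $h_k''$ is a fixed multiple of $a_k^{\sigma}$. This matches Theorem 3.2(a), apart from the factor $\beta$.
- For $\sigma=1$ we have $L_{Dh_k}=a_k$. So the sum rule (2) is optimal up to a constant if nothing beyond the curvatures of the layers is known.

**Remark 3.4.** Layers with Lipschitz constants $L_k>0$ reduce to the case above. Let $\Lambda_k=L_1\cdots L_k$, with $\Lambda_0=1$, and apply (4) to the maps $x\mapsto h_k(\Lambda_{k-1}x)/\Lambda_k$. This gives

$$L_{DF}\le200\,\Lambda_K\Big(\sum_k\Lambda_{k-1}^2\,\kappa_r(h_k/L_k)^2\Big)^{1/2}.$$

With the same Lipschitz bounds, (1) gives $\Lambda_K\sum_k\Lambda_{k-1}\kappa_2(h_k/L_k)$.

### 3.2 Bounds for Sequential Neural Networks

The constants above pay for their generality. For coordinatewise activations we can do much better. Consider residual blocks

$$h_k(x)=H^kx+G^k\Phi^k(W^kx+b^k)+c^k,\qquad\Phi^k(z)_i=\phi_{ki}(z_i), \tag{5}$$

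where each $\phi_{ki}$ has a Lipschitz derivative and $|\phi_{ki}'|\le1$. We call the block *passive in $\ell_p$* if

$$\big\|(W^kx,\;H^kx+G^ka)\big\|_p\le\big\|(x,a)\big\|_p\qquad\forall x,a. \tag{6}$$

A passive block is 1-Lipschitz. A feedforward layer, with $H^k=0$, is passive whenever $\|W^k\|_p\le1$ and $\|G^k\|_p\le1$. Section 3.3 gives a residual example.

#### 3.2.1 A Computable Certificate

A neuron with slope $s$ loses part of the signal that passes through it. We measure this loss by

$$d_p(s)=(1-|s|^p)^{1/p}(1-|s|^{p^*})^{1/p^*},$$

with $d_1(s)=d_\infty(s)=1-|s|$. Note that $d_p(s)\ge1-|s|$ and $d_2(s)=1-s^2$.

**Theorem 3.5 (Curvature certificate).** Suppose all blocks (5) are passive in $\ell_p$. For $\lambda\ge0$ define

$$e_k(\lambda)=\max_i\ \operatorname*{ess\,sup}_z\Big(\|W^k_{i,:}\|_{p^*}\,|\phi_{ki}''(z)|-\lambda\,d_p\big(\phi_{ki}'(z)\big)\Big)_+ .$$

Then, for every $\lambda\ge0$,

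$$L_{DF}\le\lambda+\sum_{k=1}^K\|G^k\|_p\,\|W^k\|_p\,e_k(\lambda). \tag{7}$$

The parameter $\lambda$ is a price on signal loss. It is paid only once, because the total loss over all layers is at most one.

The right side of (7) is convex in $\lambda$. Evaluating it takes the weight norms and a one-variable maximization for each neuron, and every $\lambda$ gives a valid bound. For $p=2$, $\lambda=0$ and a common activation $\phi$, it equals

$$\sum_kL_{\phi'}\|G^k\|_2\|W^k\|_2\|W^k\|_{2\to\infty},$$

which is (2) with the basic per-layer estimate of Entesari et al. (2024). Minimizing over $\lambda$ can only improve on that bound.

#### 3.2.2 The Worst Case for Each Activation

Let $\phi$ have a Lipschitz derivative, normalized so that $\sup|\phi'|=1$. Let $\mathcal C_K(\phi,p)$ be the supremum of $L_{DF}$ over all networks

$$F(x)=W^{K+1}\Phi\big(W^K\cdots\Phi(W^1x+b^1)\cdots+b^K\big),\qquad\|W^k\|_p\le1, \tag{8}$$

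with activation $\phi$, arbitrary widths and arbitrary biases.

**Theorem 3.6 (Depth law of an activation).** Define

$$\Gamma_K(\phi)=\operatorname*{ess\,sup}_z\frac{|\phi''(z)|}{1-|\phi'(z)|+1/K}.$$

For every $K\ge1$ and every $p\in[1,\infty]$,

$$\tfrac3{16}\,\Gamma_K(\phi)\le\mathcal C_K(\phi,p)\le2\,\Gamma_K(\phi).$$

The lower bound holds already for networks of width one.

**Corollary 3.7.**

(a) $\mathcal C_K(\phi,p)$ is bounded in $K$ if and only if $|\phi''|\le c(1-|\phi'|)$ almost everywhere, for some constant $c$. This holds for softplus.

(b) Suppose $\phi$ is $C^3$, $\phi'''$ is bounded, and $|\phi'(z_0)|=1$ at a point with $\phi'''(z_0)\ne0$. Then $\mathcal C_K(\phi,p)=\Theta(\sqrt K)$. This holds for tanh.

(c) For ELU with parameter one, $\mathcal C_K(\phi,p)=\Theta(K)$.

#### 3.2.3 Comparison with the Sum Rule

Take $p=2$ in (8), and let $R_k=\|W^k\|_{2\to\infty}\le1$. The table compares (7) at $\lambda=0$ with (7) at a suitable $\lambda$, using $\|G^k\|_2\|W^k\|_2\le1$ in both.

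| Activation | Sum rule | Theorem 3.5 | Worst-case order |
|---|---|---|---|
| ELU | $\sum_kR_k$ | $\sum_kR_k$ | $K$ |
| tanh | $\frac{4}{3\sqrt3}\sum_kR_k$ | $\big(2\sum_kR_k^2\big)^{1/2}$ | $\sqrt K$ |
| softplus | $\frac14\sum_kR_k$ | $\frac12\max_kR_k$ | $1$ |

Better estimates of the ingredients of (1) cannot close this gap. Consider a tanh network with orthogonal weights and zero biases. Every subnetwork has Lipschitz constant exactly $1$, and every layer has curvature exactly $4/(3\sqrt3)$. Thus (1) returns about $0.77K$ even with exact inputs, while the curvature is at most $\sqrt{2K}$.

### 3.3 Residual Networks with Depth-Independent Curvature

Entesari et al. (2024) apply the sum rule to networks built from the SLL blocks of Araujo et al. (2023). With the softplus activation $\operatorname{sp}(z)=\log(1+e^z)$, these blocks are

$$h_k(x)=x-2(W^k)^\top(T^k)^{-1}\operatorname{sp}(W^kx+b^k), \tag{9}$$

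where $T^k$ is a positive diagonal matrix with $W^k(W^k)^\top\preceq T^k$.

**Corollary 3.8.** Every composition $F$ of blocks (9), of any depth and widths, satisfies in $\ell_2$

$$L_F\le1,\qquad L_{DF}\le\tfrac12\max_k\|W^k\|_{2\to\infty}.$$

The constant $\frac12$ is attained by one block with one neuron.

To control the curvature of this architecture, it is therefore enough to cap the row norms of the weights. Adding blocks does not increase the bound.

## 4. Applications

**Two-Sided Certification.** For networks (8) with $p=2$, the estimate (3) applies whenever $m<g^2/(4\sqrt K)$ for tanh, and whenever $m<g^2/\sqrt2$ for softplus. The sum rule guarantees it only for margins of order $g^2/K$.

**Depth Needed to Form a Corner.** Suppose a scalar function $f$ is within $\eta$ of $|t|$ at the points $t\in\{0,\pm4\eta\}$. Its second difference at these points is at least $4\eta$ and at most $16\eta^2L_{Df}$, so $L_{Df}\ge1/(4\eta)$.

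By Theorem 3.1, 1-Lipschitz layers with $\kappa_4\le1$ therefore need depth $\Omega(\eta^{-2})$ to approximate $|t|$ within $\eta$. This holds at any width and for any norms on the hidden spaces. The sum rule gives only $\Omega(\eta^{-1})$.

A softplus network (8) with $p=2$ cannot reach error below $1/2$ on $[-2,2]$ at any depth. In contrast, ReLU networks with weight matrices of norm at most one are universal for 1-Lipschitz maps (Goujon, 2026).

**Sensitivity to Parameters.** Replace each $h_k$ by $h_k(\cdot+\theta_k)$, and regard $F$ as a function of $(x,\theta_1,\dots,\theta_K)$ with the norm $\|x\|+\sum_k\|\theta_k\|$. It is the composition of the maps

$$(x,\theta_k,\dots,\theta_K)\mapsto\big(h_k(x+\theta_k),\theta_{k+1},\dots,\theta_K\big).$$

These maps are 1-Lipschitz in the corresponding sum norms, and their $\kappa_r$ is at most $\kappa_r(h_k)$. So (4) also bounds all joint derivatives of orders $2$ to $r$ in the input and the biases. This uses the validity of Theorem 3.1 in every norm, even when the layers are Euclidean.

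**Unrolled Gradient Descent.** Let $J$ be a convex $C^4$ function on Euclidean space with an $L$-Lipschitz gradient and $\|D^4J\|\le M$. For $0<\eta\le2/L$, the step $x\mapsto x-\eta\nabla J(x)$ is 1-Lipschitz. By Theorem 3.2, the map from the starting point to the $K$-th iterate has curvature $O(\sqrt{\eta KM})$ and third derivative $O(\eta KM)$, in every dimension.

## 5. Conclusion

Along a composition of smooth 1-Lipschitz maps, curvature grows at most like the square root of depth, in every norm, and this rate is attained. For norm-constrained networks, a single formula in the activation gives the worst case up to an absolute constant. For softplus, that worst case is bounded at all depths.

Two questions remain open. We do not know whether the logarithm in Theorem 3.2 is necessary for some norms. Our bounds also use Lipschitz constants of individual layers. We do not know the rate when only the Lipschitz constants of subnetworks are bounded, which is the information that methods such as LipLT provide.

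## Impact Statement

This work is theoretical and reports no experiments. Its robustness guarantees concern norm-bounded perturbations only.

## Appendix A. Theorems and Proofs

We use three classical facts.

- **Polarization.** A symmetric $j$-linear map $T$ satisfies $\|T\|\le\frac{j^j}{j!}\sup_{\|v\|\le1}\|T[v^j]\|$. Also, $j^j/j!\le e^{j-1}$.
- **Kolmogorov's inequality** (Kolmogorov, 1939). If $g\in C^n(\mathbb R)$ and $0<i<n$, then $\|g^{(i)}\|_\infty\le\frac\pi2\|g\|_\infty^{1-i/n}\|g^{(n)}\|_\infty^{i/n}$.
- **Conjugate functions** (Benedek et al., 1962; Hytönen et al., 2016, Chapter 5). For $1<p<\infty$, the conjugate function operator on the circle is bounded on $L^2$ with values in $\ell_p$, with a norm depending only on $p$. We need this only for the $\ell_p$ case of Theorem 3.2.

### Proof of Lemma 1.1

Assume $j<r$. Take a unit vector $v$ and a unit functional $u$, and let $g(t)=\langle u,Dh(x+tv)v\rangle$. Then $|g|\le1$ and $|g^{(r-1)}|\le\kappa_r(h)^{r-1}$. Kolmogorov's inequality gives

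$$|\langle u,D^jh(x)[v^j]\rangle|=|g^{(j-1)}(0)|\le\tfrac\pi2\,\kappa_r(h)^{j-1}.$$

By polarization, $\|D^jh\|\le\frac\pi2(e\kappa_r(h))^{j-1}$. Hence $\kappa_j(h)\le\frac{\pi e}2\kappa_r(h)\le5\kappa_r(h)$. ∎

### Analytic Discs

A *disc* in $\mathcal X$ is a power series $\gamma(\zeta)=\sum_{j\ge0}c_j\zeta^j$, convergent for $|\zeta|<1$, whose coefficients $c_j$ lie in the real space $\mathcal X$. Its real and imaginary parts are the vectors

$$\operatorname{Re}\gamma(\zeta)=\sum_jc_j\operatorname{Re}\zeta^j,\qquad\operatorname{Im}\gamma(\zeta)=\sum_jc_j\operatorname{Im}\zeta^j .$$

Its *height* is $\sup_{|\zeta|<1}\|\operatorname{Im}\gamma(\zeta)\|$.

A polynomial map $P$ between real spaces extends to their complexifications by multilinearity, and $P\circ\gamma$ is again a disc. Expanding $P$ about a real point $w$ gives the exact identity

$$\operatorname{Im}P(w+\mathrm iY)=\sum_{l\text{ odd}}\frac{(-1)^{(l-1)/2}}{l!}\,D^lP(w)[Y^l]. \tag{10}$$

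**Lemma A.1.** If $\gamma$ has height at most $b$, then $\|c_j\|\le4b/\pi$ for $j\ge1$, and

$$\|\operatorname{Re}\gamma(\zeta)-c_0\|\le\frac{2b}\pi\log\frac2{1-\rho}\qquad\text{for }|\zeta|\le\rho<1 .$$

*Proof.* By replacing $\gamma(\zeta)$ with $\gamma(t\zeta)$ and letting $t\uparrow1$, we may assume that the series converges beyond the unit circle. Let $Y(\theta)=\operatorname{Im}\gamma(e^{\mathrm i\theta})=\sum_jc_j\sin j\theta$. Then

$$c_j=\frac1\pi\int_0^{2\pi}Y(\theta)\sin j\theta\,d\theta,$$

which gives the first claim.

For the second, let

$$Q_\rho(t)=2\sum_{j\ge1}\rho^j\sin jt=\frac{2\rho\sin t}{1-2\rho\cos t+\rho^2}.$$

Comparing Fourier coefficients shows that

$$\operatorname{Re}\gamma(\rho e^{\mathrm i\theta})-c_0=-\frac1{2\pi}\int_0^{2\pi}Q_\rho(\theta-t)Y(t)\,dt .$$

On $[0,\pi]$ the function $Q_\rho$ is nonnegative and is the derivative of $\log(1-2\rho\cos t+\rho^2)$. Therefore

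$$\frac1{2\pi}\int_0^{2\pi}|Q_\rho|=\frac2\pi\log\frac{1+\rho}{1-\rho}\le\frac2\pi\log\frac2{1-\rho}.$$

This bound increases with $\rho$, so it also covers $|\zeta|<\rho$. ∎

**Lemma A.2 (One layer).** Let $r\ge4$ and $a,b>0$, with $\epsilon:=ab<1$. Let $h$ be a $C^r$ map with $\|D^jh\|\le a^{j-1}$ for $1\le j\le r$, and let $\gamma$ be a disc of height at most $b$. Put $\rho=1-\epsilon^2$, and let $P$ be the Taylor polynomial of degree $r$ of $h$ at $x=\gamma(0)$. Then the disc $\zeta\mapsto P(\gamma(\rho\zeta))$ has height at most $b(1+2\epsilon^2)$.

*Proof.* Fix $|\zeta|<1$ and write $\gamma(\rho\zeta)=x+X+\mathrm iY$. Then $\|Y\|\le b$, and Lemma A.1 gives

$$a\|X\|\le\xi:=\frac4\pi\,\epsilon\log\frac{\sqrt2}\epsilon .$$

Since $\sup_{0<u<1}u\log^n(1/u)=(n/e)^n$, we have

$$\xi\le\frac{4\sqrt2}{\pi e}<\frac23,\qquad\xi^3\le\Big(\frac4\pi\Big)^3\sqrt2\,\Big(\frac3e\Big)^3\epsilon^2<4\epsilon^2. \tag{11}$$

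We first bound the term $l=1$ of (10), with $w=x+X$. Taylor's formula for $Dh$ reads

$$Dh(x+X)-DP(x+X)=\int_0^1\frac{(1-t)^{r-2}}{(r-2)!}\big(D^rh(x+tX)-D^rh(x)\big)[X^{r-1},\cdot\,]\,dt. \tag{12}$$

Using $\|Dh(x+X)\|\le1$, $r\ge4$ and (11), we get

$$\|DP(x+X)\|\le1+\frac{2\xi^{r-1}}{(r-1)!}\le1+\frac{\xi^3}3\le1+\frac43\epsilon^2 .$$

For the terms with $l\ge3$,

$$\|D^lP(x+X)\|\le\sum_{j=l}^r\frac{a^{j-1}\|X\|^{j-l}}{(j-l)!}\le e^\xi a^{l-1}\le2a^{l-1}.$$

Substituting both bounds into (10) gives

$$\|\operatorname{Im}P(x+X+\mathrm iY)\|\le b\Big(1+\frac43\epsilon^2+2\sum_{l\ge3\text{ odd}}\frac{\epsilon^{l-1}}{l!}\Big).$$

The last sum is at most $(\sinh1-1)\epsilon^2<\epsilon^2/5$, so the right side is at most $b(1+2\epsilon^2)$. ∎

### Proof of Theorem 3.1

We may assume that every $\kappa_r(h_k)$ is finite. Choose any $a_k>5\kappa_r(h_k)$, and let $S=(\sum_ka_k^2)^{1/2}$. By Lemma 1.1, $\|D^jh_k\|\le a_k^{j-1}$ for $1\le j\le r$.

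**Choice of scales.** Define

$$b_0=\frac1{\sqrt8\,S},\qquad\epsilon_k=a_kb_{k-1},\qquad b_k=b_{k-1}(1+2\epsilon_k^2),\qquad\rho_k=1-\epsilon_k^2 .$$

The inequality $(1+u)^{-2}\ge1-2u$ gives $b_k^{-2}\ge b_{k-1}^{-2}-4a_k^2$. Hence $b_k^{-2}\ge4S^2$ for all $k$, and so

$$b_k\le\frac1{2S},\qquad\sum_k\epsilon_k^2\le\frac14,\qquad\rho_1\cdots\rho_K\ge\frac34 .$$

**Construction of the discs.** Fix $x\in\mathcal X_0$ and $\|v\|\le1$. Let $\gamma_0(\zeta)=x+b_0\zeta v$, and set

$$\gamma_k(\zeta)=P_k\big(\gamma_{k-1}(\rho_k\zeta)\big),$$

where $P_k$ is the Taylor polynomial of degree $r$ of $h_k$ at $\gamma_{k-1}(0)$. By Lemma A.2 and induction, $\gamma_k$ has height at most $b_k$.

For real $t\to0$ we have $\gamma_k(t)=h_k(\gamma_{k-1}(\rho_kt))+o(t^r)$. Since the layers are Lipschitz, induction gives

$$\gamma_K(t)=F(x+\ell tv)+o(t^r),\qquad\ell=b_0\rho_1\cdots\rho_K\ge\frac1{3.78\,S}.$$

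**Reading off the derivatives.** For $j\le r$, the $j$-th coefficient of $\gamma_K$ is therefore $\ell^jD^jF(x)[v^j]/j!$. By Lemma A.1, its norm is at most $4b_K/\pi\le2/(\pi S)$. Taking the supremum over $x$ and $v$ and polarizing, we obtain

$$\|D^jF\|\le j^j\,\frac2{\pi S}\,(3.78\,S)^j\le2.41\,j^j\,(3.78\,S)^{j-1}.$$

For $j\ge2$ we have $2.41\,j\le4.82^{\,j-1}$. It follows that $\kappa_j(F)\le4.82\cdot3.78\,jS\le20jS$. Letting $a_k\downarrow5\kappa_r(h_k)$ proves (4). ∎

### Proof of Theorem 3.2

In case (a), put $n=2$ and $\sigma=1+\alpha$. In case (b), put $n=3$, $\sigma=2$ and $M_k=\|D^3h_k\|$. By increasing the $M_k$ slightly, we may assume that they are positive. Let $\rho=1-1/(2K)$, so that $\rho^K\ge1/2$. We write $\operatorname{avg}$ for the mean over $\theta\in[0,2\pi]$.

**The real part of a disc.** Let $\gamma$ be a disc of height at most $b$ in one of the spaces, and write

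$$\gamma(\rho e^{\mathrm i\theta})=x+X(\theta)+\mathrm iY(\theta),\qquad x=\gamma(0).$$

Then $X$ is even, $Y$ is odd, $\|Y\|\le b$, and

$$\operatorname{avg}\|X\|^2\le\beta^2b^2. \tag{13}$$

In Euclidean space, (13) is Parseval's identity. In $\ell_p$ it is the bound on the conjugate function operator, since $-X$ is the conjugate function of $Y$. In any norm it follows from Lemma A.1, which gives $\|X\|\le\frac2\pi b\log(4K)$. In each case we may take $\beta\ge1$.

**One layer.** Let $h$ be a layer with constant $M$, and let $P$ be its Taylor polynomial of degree $n$ at $x$. Then

$$\|DP(x+X)-Dh(x+X)\|\le M\|X\|^\sigma .$$

In case (a) this follows by integrating the Hölder condition, and in case (b) it follows from (12) with $r=3$. Define

$$E(\theta)=\operatorname{Im}P(x+X+\mathrm iY)-Dh(x+X)Y .$$

By (10), $\|E\|\le M\|X\|^\sigma\|Y\|$ in case (a). In case (b) there is an additional term $M\|Y\|^3/6$. Since $\sigma\le2$, Jensen's inequality and (13) give, in both cases,

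$$\operatorname{avg}\|E\|\le\tfrac76M\beta^\sigma b^{1+\sigma}.$$

This controls $E$ only on average, so we keep just its first $n$ modes. Let $E_j=2\operatorname{avg}(E\sin j\theta)$, and set

$$Y^+(\theta)=Dh\big(x+X(\theta)\big)Y(\theta)+\sum_{j=1}^nE_j\sin j\theta .$$

The function $Y^+$ is continuous and odd. Since $h$ is 1-Lipschitz,

$$\sup_\theta\|Y^+\|\le b+2n\operatorname{avg}\|E\|\le b\,(1+7M\beta^\sigma b^\sigma).$$

Let $c_j^+$ be the sine coefficients of $Y^+$, and define $\gamma^+(\zeta)=h(x)+\sum_{j\ge1}c_j^+\zeta^j$. The imaginary part of $\gamma^+$ is the Poisson integral of $Y^+$. Hence $\gamma^+$ has height at most $b(1+7M\beta^\sigma b^\sigma)$.

By construction, $Y^+$ and $\operatorname{Im}P(\gamma(\rho e^{\mathrm i\theta}))$ have the same first $n$ sine coefficients. So the series $\gamma^+(\zeta)$ and $P(\gamma(\rho\zeta))$ agree through degree $n$. For real $t\to0$, this gives

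$$\gamma^+(t)=h(\gamma(\rho t))+o(t^n).$$

**All layers.** Let $S=\beta(\sum_kM_k)^{1/\sigma}$, and define

$$b_0^{-\sigma}=28S^\sigma,\qquad b_k=b_{k-1}\big(1+7M_k\beta^\sigma b_{k-1}^\sigma\big).$$

The inequality $(1+u)^{-\sigma}\ge1-2u$ gives $b_k^{-\sigma}\ge b_{k-1}^{-\sigma}-14M_k\beta^\sigma$. Therefore $b_K\le2b_0$.

Start from $\gamma_0(\zeta)=x+b_0\zeta v$ with $\|v\|\le1$, and apply the one-layer step $K$ times. The resulting disc has height at most $2b_0$, and it agrees with $F(x+\rho^Kb_0tv)$ through order $n$. For $2\le j\le n$, Lemma A.1 and polarization give

$$\|D^jF\|\le j^j\,\frac{8b_0}\pi\Big(\frac2{b_0}\Big)^j .$$

Since $b_0^{-1}\le28S$ and $j\le3$, this is at most $CS^{j-1}$ for an absolute constant $C$. Taking $j=n$ proves both claims. ∎

### Proof of Proposition 3.3

Let $A=(\sum_ka_k^\sigma)^{1/\sigma}$ and $z_k=a_k/A>0$, so that $\sum_kz_k^\sigma=1$. Each $h_k$ fixes $0$ and is smooth near $0$, with

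$$s_k:=h_k'(0)=\frac1{1+z_k^\sigma},\qquad h_k''(0)=-\sigma a_kz_k^{\sigma-1}s_k^2 .$$

Moreover, $\prod_ks_k\ge\exp(-\sum_kz_k^\sigma)=e^{-1}$. All terms in the chain rule have the same sign, so

$$|F''(0)|=\sum_k|h_k''(0)|\prod_{j<k}s_j^2\prod_{j>k}s_j\;\ge\;e^{-2}\sum_ka_kz_k^{\sigma-1}=e^{-2}A. \qquad∎$$

### Proof of Theorem 3.5

Fix $\lambda\ge0$ and write $R_{ki}=\|W^k_{i,:}\|_{p^*}$. By the definition of $e_k$,

$$R_{ki}|\phi_{ki}''|\le\lambda\,d_p(\phi_{ki}')+e_k(\lambda)\quad\text{almost everywhere}. \tag{14}$$

**Reduction to smooth activations.** The function $d_p$ is concave on $[-1,1]$, being a weighted geometric mean of nonnegative concave functions. By Jensen's inequality, (14) holds everywhere after we convolve each activation with a smooth, compactly supported probability density. The bound $|\phi_{ki}'|\le1$ is preserved, and (6) involves only the matrices. The Jacobians of the smoothed networks converge pointwise to $DF$. We may therefore assume that the activations are smooth.

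**Forward and backward signals.** Fix an input $x^0$, and let $x^k=h_k(x^{k-1})$. Let $s^k_i$ and $q^k_i$ be the first and second derivatives of $\phi_{ki}$ at its pre-activation. Take vectors with $\|v^0\|_p\le1$ and $\|u^K\|_{p^*}\le1$. With $\odot$ denoting the entrywise product, define

$$\nu^k=W^kv^{k-1},\qquad v^k=H^kv^{k-1}+G^k(s^k\odot\nu^k),$$

$$\mu^k=(G^k)^\top u^k,\qquad u^{k-1}=(H^k)^\top u^k+(W^k)^\top(s^k\odot\mu^k).$$

Thus $v^k=Dh_k(x^{k-1})v^{k-1}$ and $u^{k-1}=Dh_k(x^{k-1})^\top u^k$.

For $p<\infty$, apply (6) to the pair $(v^{k-1},s^k\odot\nu^k)$. This gives

$$\sum_i(1-|s_i^k|^p)\,|\nu_i^k|^p\le\|v^{k-1}\|_p^p-\|v^k\|_p^p. \tag{15}$$

The transpose of the contraction in (6) is the map $(w,u)\mapsto\big((W^k)^\top w+(H^k)^\top u,\ (G^k)^\top u\big)$, which is a contraction in $\ell_{p^*}$. For $p^*<\infty$, applying it to $(s^k\odot\mu^k,u^k)$ gives

$$\sum_i(1-|s_i^k|^{p^*})\,|\mu_i^k|^{p^*}\le\|u^k\|_{p^*}^{p^*}-\|u^{k-1}\|_{p^*}^{p^*}. \tag{16}$$

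For every $p$, at least one of (15) and (16) applies, and either one shows that $\|Dh_k\|_p\le1$. Hence $\|v^k\|_p\le1$ and $\|u^k\|_{p^*}\le1$ for all $k$. By Hölder's inequality,

$$\sum_i|\mu_i^k||\nu_i^k|\le\|G^k\|_p\|W^k\|_p. \tag{17}$$

**The total loss is at most one.** Summing (15) and (16) over $k$, the right sides telescope to at most $1$. For $1<p<\infty$, Hölder's inequality over the pairs $(k,i)$ then gives

$$\sum_{k,i}d_p(s_i^k)\,|\mu_i^k||\nu_i^k|\le1. \tag{18}$$

The same bound holds at the endpoints. Indeed, (6) implies $\|G^k\|_p\le1$ and $\|W^k\|_p\le1$. For $p=1$, use (15) together with $|\mu_i^k|\le1$. For $p=\infty$, use (16) together with $|\nu_i^k|\le1$.

**The second derivative.** Let $\tilde v^0$ be another vector with $\|\tilde v^0\|_p\le1$, and define $\tilde\nu^k$ from it in the same way. Then $|\tilde\nu_i^k|\le R_{ki}$. The chain rule gives

$$(u^K)^\top D^2F(x^0)[v^0,\tilde v^0]=\sum_{k,i}\mu_i^k\,q_i^k\,\nu_i^k\,\tilde\nu_i^k .$$

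By (14), the absolute value of this sum is at most

$$\sum_{k,i}\big(\lambda\,d_p(s_i^k)+e_k(\lambda)\big)|\mu_i^k||\nu_i^k| .$$

Now (17) and (18) give (7). ∎

### Proof of Theorem 3.6

**Upper bound.** The network (8) is a composition of $K$ passive blocks, with $H^k=0$, $G^k=I$ for $k<K$, and $G^K=W^{K+1}$. Every row of $W^k$ has $\ell_{p^*}$ norm at most $1$.

Take $\lambda=\Gamma_K(\phi)$. Since $d_p(s)\ge1-|s|$, we have $e_k(\lambda)\le\Gamma_K(\phi)/K$. So (7) gives $L_{DF}\le2\Gamma_K(\phi)$.

**Lower bound.** For a point $z$ at which $\phi'$ is differentiable, choose signs $\omega_1,\omega_2\in\{\pm1\}$ so that

$$g_z(t)=\omega_1\big(\phi(z+\omega_2t)-\phi(z)\big)$$

satisfies $g_z'(0)=|\phi'(z)|$ and $g_z''(0)=|\phi''(z)|$. Note that $g_z(0)=0$. Up to an additive constant, any composition of $K$ such maps is a network (8) of width one with weights $\pm1$.

Fix such a point $z$, and put $s=|\phi'(z)|$ and $t=1-s$. Let

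$$n=\min\{K,\ \lfloor1/(2t)\rfloor+1\},$$

with $n=K$ if $t=0$. Then $(n-1)t\le1/2$, and $n\ge\frac12(t+1/K)^{-1}$.

Given $\eta\in(0,1)$, choose a point $z'$ at which $\phi'$ is differentiable and $|\phi'(z')|\ge1-\eta$. Such a point exists because $\phi'$ is continuous, almost everywhere differentiable, and $\sup|\phi'|=1$.

Let $F$ consist of $n$ copies of $g_z$ followed by $K-n$ copies of $g_{z'}$. Every term in the chain rule for $F''(0)$ is nonnegative. Keeping only those from the first $n$ layers gives

$$F''(0)\ge(1-\eta)^K\,|\phi''(z)|\;s^{n-1}\sum_{j=0}^{n-1}s^j .$$

Bernoulli's inequality gives $s^{n-1}\ge1/2$ and $\sum_{j<n}s^j\ge\sum_{j<n}(1-jt)\ge3n/4$. Therefore

$$L_{DF}\ge\frac3{16}\,(1-\eta)^K\,\frac{|\phi''(z)|}{t+1/K}.$$

Let $\eta\to0$ and take the supremum over $z$. ∎

### Proof of Corollary 3.7 and of the Bounds in Section 3.2.3

(a) By Theorem 3.6, $\mathcal C_K$ is bounded if and only if there is a $c$ with $|\phi''|\le c(1-|\phi'|+1/K)$ almost everywhere, for all $K$. Letting $K\to\infty$ gives the stated condition, and the converse is immediate. For softplus, $\phi''=\phi'(1-\phi')\le1-\phi'$.

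(b) Apply Glaeser's inequality $g'^2\le2\|g''\|_\infty\,g$ to the nonnegative functions $g=1\pm\phi'$. With $t=1-|\phi'|$, this gives $|\phi''|\le(2\|\phi'''\|_\infty t)^{1/2}$. Since $\sqrt t/(t+1/K)\le\sqrt K/2$, we get $\Gamma_K=O(\sqrt K)$.

Conversely, $\phi''(z_0)=0$. At $z=z_0+K^{-1/2}$ we therefore have $|\phi''(z)|=\Theta(K^{-1/2})$ and $1-|\phi'(z)|=O(1/K)$ as $K\to\infty$. Hence $\Gamma_K=\Omega(\sqrt K)$.

(c) For ELU, $\phi''(z)=\phi'(z)=e^z$ when $z<0$, and $\phi''(z)=0$ when $z>0$. Letting $z\uparrow0$ shows that $\Gamma_K=K$.

For the tanh entry of the table, put $w=\tanh^2z$. Then

$$\phi''(z)^2=4w(1-w)^2\le2w(2-w)=2d_2(\phi'(z)).$$

Hence

$$e_k(\lambda)\le\sup_{d\ge0}\big(R_k\sqrt{2d}-\lambda d\big)=\frac{R_k^2}{2\lambda}.$$

Minimizing $\lambda+\sum_kR_k^2/(2\lambda)$ over $\lambda$ gives $(2\sum_kR_k^2)^{1/2}$.

For softplus, $\phi''/d_2(\phi')=\phi'/(1+\phi')\le1/2$. So every $e_k$ vanishes at $\lambda=\frac12\max_kR_k$. ∎

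### Proof of Corollary 3.8

Drop the index $k$. Let $\psi(z)=2\operatorname{sp}(z)-z$, so that

$$\psi'(z)=\tanh(z/2),\qquad\psi''=\tfrac12(1-\psi'^2).$$

Put $V=T^{-1/2}W$ and $\phi_i(t)=T_{ii}^{-1/2}\psi(T_{ii}^{1/2}t)$. Then $\|V\|_2\le1$, and (9) becomes

$$h(x)=(I-V^\top V)x-V^\top\Phi(Vx+T^{-1/2}b)-W^\top T^{-1}b .$$

This has the form (5), with $H=I-V^\top V$, $G=-V^\top$, and $V$ as the inner weight matrix. The block is passive in $\ell_2$, because

$$\begin{aligned}\|Vx\|^2+\|x-V^\top(Vx+a)\|^2&\le\|Vx\|^2+\|x\|^2-2\langle Vx,Vx+a\rangle+\|Vx+a\|^2\\&=\|x\|^2+\|a\|^2 .\end{aligned}$$

In particular, it is 1-Lipschitz. For each neuron,

$$\|V_{i,:}\|_2\,|\phi_i''|=\tfrac12\|W_{i,:}\|_2\;d_2(\phi_i').$$

Thus every $e_k(\lambda)$ vanishes at $\lambda=\frac12\max_k\|W^k\|_{2\to\infty}$, and Theorem 3.5 gives the curvature bound.

Finally, take one neuron with weight vector $w\ne0$, zero bias and $T=\|w\|^2$. For $v=w/\|w\|$,

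$$\|D^2h(0)[v,v]\|=2\operatorname{sp}''(0)\,\|w\|=\tfrac12\|w\| ,$$

so the constant is attained. ∎
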